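# Near-Optimal Label Complexity of Fair Multi-Class Post-Processing for Discrete, Uncalibrated Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing makes a trained model fair by remapping its outputs. With many classes, the usual guarantees either assume a calibrated model or require every group–class pair to have enough labels to fit the whole remapping by itself. We determine, up to one logarithmic factor, how many labeled examples are needed for an arbitrary score with $d$ values, $m\ge2$ groups and $k$ classes. The characterization assumes equally likely group–class pairs, $d\ge k\ge64$, and small tolerances.

Coming within $\varepsilon$ of the most accurate $\alpha$-fair post-processing, with disparity at most $\alpha+\varepsilon$, takes $\tilde\Theta(Kmd/\varepsilon^2)$ examples. Here $K=\min\{k,m\}$ for equal opportunity, $K=\min\{k,m/(\alpha+\varepsilon)\}$ for entrywise equalized odds, and $K=k$ for equalized odds in total variation. Uniform convergence gives $K=k$ in all three cases. The upper bounds are attained in polynomial time. The first two extend to general hypothesis classes and unequal frequencies, given a solver for the empirical problem.

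## 1 Introduction

Equal opportunity and equalized odds ask that a classifier treat people with the same true label alike across demographic groups [10]. With $k$ classes, the first criterion matches the diagonals of the groups' confusion matrices, which are the true positive rates (TPRs). The second matches all $k^2$ entries. Both condition on a *cell*, meaning a pair of a group and a class, and cells become small as classes multiply.

The work that motivates this paper [3] achieves TPR parity by post-processing a score on unlabeled data. Its guarantee depends on calibration. Its authors attribute the disparity left in their experiments mainly to an estimation error of order $\sqrt{mk^2/n}$, and they leave equalized odds open. Xian and Zhao [17] later covered equalized odds, again under a calibration condition.

Labeled data remove the need for calibration, but the number of labels then becomes the obstacle. Putzel and Lee [14] observed that the natural linear program can increase disparity out of sample, and they asked how many examples reliable performance requires. For a score with $d$ values, uniform convergence answers $d/\varepsilon^2$ examples per cell. This is $mkd/\varepsilon^2$ in total, or $mk^2/\varepsilon^2$ when the score is a predicted label.

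We show that this answer is wasteful when there are many classes, and we find the correct one for equally likely cells. A model can overfit any single cell, but it cannot overfit many predicted labels at once. The affected labels can be identified on a small validation set and repaired at little cost in accuracy.

**Organization.** Section 2 defines the learning problem, and Section 3 gives two repair procedures. Section 4 combines them with empirical optimization and bounds the sample size. Section 5 gives the lower bounds. Longer proofs are in Appendices A and B.

### 1.1 Summary of Results

Call a classifier an *$(\alpha,\varepsilon)$-solution* if its disparity is at most $\alpha+\varepsilon$ and its accuracy is at most $\varepsilon$ below that of every post-processing with disparity at most $\alpha$.

**Theorem 1.1.** *Let $m\ge2$, $d\ge k\ge64$, $\alpha\ge0$, $\varepsilon>0$ and $\alpha+\varepsilon\le2^{-10}$. Let $n^*$ be the least number of i.i.d. labeled examples from which some algorithm finds an $(\alpha,\varepsilon)$-solution with probability at least $2/3$, for every $d$-valued score and every distribution with equally likely cells. For universal constants $c_1,c_2>0$,*

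$$c_1\,\frac{Kmd}{\varepsilon^2}\ \le\ n^*\ \le\ c_2\,\frac{Kmd}{\varepsilon^2}\,\ln(mk),$$

*where*

$$K=\begin{cases}\min\{k,\ m\}&\text{for TPR parity,}\\ \min\{k,\ m/(\alpha+\varepsilon)\}&\text{for entrywise equalized odds,}\\ k&\text{for equalized odds in total variation.}\end{cases}$$

*The upper bounds are attained in polynomial time. The lower bounds hold for all algorithms.*

The theorem has three consequences in its parameter range.

- **The cost is linear in the number of classes.** When the score is a predicted label ($d=k$) and $m,\alpha,\varepsilon$ are fixed, $\tilde\Theta(k)$ labels suffice to match all $k^2$ confusion entries at near-optimal accuracy. The empirical linear program alone needs order $k^2$ (Remark 4.4).
- **The cost is quadratic in the number of groups.** For the first two criteria, the dependence is $m^2$ until $K$ reaches $k$.
- **The criteria have different rates.** At $\alpha=0$ and $k\ge m/\varepsilon$, equal opportunity costs $\tilde\Theta(m^2d/\varepsilon^2)$, while entrywise equalized odds costs $\tilde\Theta(m^2d/\varepsilon^3)$.

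The upper bounds for the first two criteria come from a result for general hypothesis classes and arbitrary cell probabilities (Theorem 4.2). For a class of Natarajan dimension $d_N$ and equally likely cells, it gives entrywise equalized odds from

$$\tilde O\left(\frac{m\,d_N}{(\alpha+\varepsilon)\varepsilon^2}+\frac{mk}{\varepsilon^2}\right)$$

examples, provided the empirical problem can be solved. Uniform convergence gives $\tilde O(mk\,d_N/\varepsilon^2)$. Thus, up to logarithms, the number of classes no longer multiplies the model complexity.

### 1.2 Related Work

**Mitigation Methods.** Hardt et al. [10] introduced post-processing by linear programming, and Putzel and Lee [14] extended it to multi-class predictions. Their program, with some slack, is our first step. Score-based multi-class methods appear in [2, 3, 17, 18]. Their fairness with respect to the true labels depends on the calibration or accuracy of estimated probabilities. The results of [3, 17] use unlabeled data, so our lower bounds do not apply under their calibration assumptions. For binary labels, [11, 13] give distribution-free fairness guarantees.

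**Generalization.** The analyses of in-processing in [1, 18] bound each fairness constraint uniformly over the model class. The closest earlier result is that of Woodworth et al. [16] for binary labels, and we take from it the plan of fitting on one sample and correcting on another; see also [8]. Their disparity bound is free of the VC dimension, but their excess loss still divides that dimension by the smallest cell probability. We improve this remaining term and give matching multi-class lower bounds. Additive dependence on the model size and the number of distributions is known in multi-distribution learning [7, 9], where the learner chooses which distribution to sample. Our samples are i.i.d.

**Techniques.** That many tasks share one complexity cost is familiar from multi-task learning [6]. Mixing with a random guess is used in [3, 10]. Our lower bounds use Assouad's method [5]. They exploit the poor conditioning of equalized odds, which is related to the sensitivity at small $\alpha$ in [17] and to the discontinuity of Blackwell redundancy discussed in [12].

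## 2 Preliminaries

An example consists of an input $X$, a group $A\in[m]$ and a label $Y\in[k]$, with $m,k\ge2$. Write $p_{ay}=\mathbb P(A=a,Y=y)$ and $\pi_y=\sum_ap_{ay}$.

**Assumption 2.1.** Every cell has positive probability.

Set

$$p_{\min}=\min_{a,y}p_{ay},\qquad \pi_{\max}=\max_y\pi_y,\qquad \omega=\min_{a,y}\frac{p_{ay}}{\pi_y}.$$

For equally likely cells, these are $1/(mk)$, $1/k$ and $1/m$.

A possibly randomized classifier $h$ has confusion matrices and accuracy

$$C_a(y,z)=\mathbb P(h(X,A)=z\mid A=a,Y=y),\qquad \mathcal U(h)=\sum_{a,y}p_{ay}C_a(y,y).$$

For a set of labels $Z$, let $C_a(y,Z)=\sum_{z\in Z}C_a(y,z)$. Hats denote empirical quantities, which we compute by averaging the classifier's output probabilities.

**Definition 2.2** (Disparities). With maxima taken over all groups $a,a'$, labels $y,z$ and sets $Z\subseteq[k]$,

$$\begin{aligned}\Delta_{\rm TPR}(h)&=\max|C_a(y,y)-C_{a'}(y,y)|,\\ \Delta_{\rm EO}(h)&=\max|C_a(y,z)-C_{a'}(y,z)|,\\ \Delta_{\rm TV}(h)&=\max|C_a(y,Z)-C_{a'}(y,Z)|.\end{aligned}$$

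The first is the measure used in [3], and the second is the measure used in [17].

Let $\mathcal H$ be a countable class of deterministic classifiers that contains a constant classifier. Countability serves only to avoid measurability questions. Let $\operatorname{conv}\mathcal H$ be the set of finite mixtures of its members.

**Definition 2.3** (Solution). For a disparity $\Delta$, let

$$\mathrm{OPT}_\alpha=\sup\{\mathcal U(h):h\in\operatorname{conv}\mathcal H,\ \Delta(h)\le\alpha\}.$$

A classifier $h$ is an *$(\alpha,\varepsilon)$-solution* if $\Delta(h)\le\alpha+\varepsilon$ and $\mathcal U(h)\ge\mathrm{OPT}_\alpha-\varepsilon$. It need not belong to $\operatorname{conv}\mathcal H$.

At sample size $n$, let $D$ be any number such that $\mathcal H$ induces at most $e^D$ labelings on any $2n$ points. For Natarajan dimension $d_N$, one may take $D=d_N\ln(2nk^2)$ [15, Lemma 29.4].

In *post-processing*, we are given a score $f(x,a)\in[d]$, whose values we call *levels*. The class $\mathcal H$ consists of all maps $(x,a)\mapsto g_a(f(x,a))$ with $g_a:[d]\to[k]$. Then $D=md\ln k$ is valid, and $\operatorname{conv}\mathcal H$ is described by one row-stochastic $d\times k$ matrix $G_a$ per group. The score could be a predicted label, a bin of a probability vector, or the output of another fairness method. We assume nothing about its quality.

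## 3 Fairness via Repair

This section takes a fixed classifier $h$ and estimates of its confusion matrices that are accurate to within $\tau>0$. We reduce its disparity to about a target $\beta$. The accuracy cost depends on a weighted sum of the excess disparities of the labels, so a few large violations are cheap to fix.

### 3.1 Repairing Equalized Odds

Let $\gamma_z=\max_{a,a',y}|C_a(y,z)-C_{a'}(y,z)|$ be the disparity of $h$ in column $z$.

**Proposition 3.1.** *Let $\beta\ge6\tau$, and suppose that $\gamma_z\le\hat\gamma_z+2\tau$ for all $z$. Put $E=\sum_z(\hat\gamma_z-\beta)_+$. When $h$ predicts $z$, let $h'$ keep this prediction with probability $\kappa_z=\beta/\max\{\beta,\hat\gamma_z\}$ and otherwise output a uniformly random label. Then*

$$\Delta_{\rm EO}(h')\le\beta+2\tau+\frac{4E}{3k},\qquad \mathcal U(h')\ge\mathcal U(h)-\frac{\pi_{\max}E}{\beta}.$$

*Proof.* The confusion entries of $h'$ are

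$$\kappa_zC_a(y,z)+\frac1k\sum_{z'}(1-\kappa_{z'})C_a(y,z').$$

Its disparity in column $z$ is therefore at most $\kappa_z\gamma_z+\frac1k\sum_{z'}(1-\kappa_{z'})\gamma_{z'}$. The first term is at most $\beta+2\tau$. The second is at most $4E/(3k)$, because

$$(1-\kappa_z)\max\{\beta,\hat\gamma_z\}=(\hat\gamma_z-\beta)_+\quad\text{and}\quad\gamma_z\le\tfrac43\max\{\beta,\hat\gamma_z\}.$$

The accuracy falls by at most $\sum_z\pi_z(1-\kappa_z)\le\pi_{\max}E/\beta$. ∎

This repair does not use the group at prediction time.

### 3.2 Repairing TPR Parity

For TPR parity, a group-dependent repair avoids the factor $1/\beta$.

**Proposition 3.2.** *Let $\beta\ge0$, and suppose that $T_{ay}\in[0,1]$ satisfies $|T_{ay}-C_a(y,y)|\le\tau$ for all $a,y$. Put*

$$E_y=\left(\max_aT_{ay}-\min_aT_{ay}-\beta\right)_+.$$

*From a fresh sample with at least $\ln(4mk/\delta)/(2\tau^2)$ examples per cell, one can compute in polynomial time a classifier $h'$ such that, with probability at least $1-\delta$,*

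$$\Delta_{\rm TPR}(h')\le\beta+4\tau,\qquad \mathcal U(h')\ge\mathcal U(h)-3\tau-\sum_y\pi_yE_y.$$

*Proof.* **Step 1** (Choosing Targets). Set

$$\ell_y=\min_aT_{ay},\qquad u_y=\ell_y+\beta,\qquad t_{ay}=\min\{T_{ay},u_y\}.$$

Then $\ell\le t_a\le u$ coordinatewise, and $t_{ay}\ge C_a(y,y)-\tau-E_y$.

Guessing a label from a distribution $q$ gives the TPR vector $q$. If $\|u\|_1\le1$, let all groups guess from one distribution $q\ge u$, and both claims follow.

Now assume $\|u\|_1>1$. A group with $\|t_a\|_1\le1$ guesses from a distribution on the segment between $t_a$ and $u$. It suffices to give each remaining group TPRs within $2\tau$ of $t_a$. Then every TPR of class $y$ lies in $[\ell_y-2\tau,u_y+2\tau]$ and is at least $t_{ay}-2\tau$, which gives both claims.

**Step 2** (Attaining Targets). Fix a remaining group and drop its index. Let $s=\|t\|_1>1$ and $q=t/s$. Let $\rho_y=t_y/T_y$, with $\rho_y=0$ if $T_y=0$. Let $\hat C$ be the confusion matrix of $h$ on the fresh sample. Solve the linear system

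$$w_y=1-\rho_y+\frac{\rho_y}{s}(\hat Cw)_y,\qquad y\in[k].\tag{1}$$

Its right side maps $[0,1]^k$ into itself and contracts the sup norm by the factor $1/s$. So the solution is unique and lies in $[0,1]^k$.

When $h$ predicts $z$, let $h'$ replace the prediction by a draw from $q$ with probability $w_z$. The resulting TPR of class $y$ is

$$(1-w_y)C(y,y)+q_y(Cw)_y.$$

By (1), we have $(1-w_y)T_y+q_y(\hat Cw)_y=t_y$. The TPR therefore differs from $t_y$ by at most $\tau+|((C-\hat C)w)_y|$.

To bound the last term, let $w^0,w^1\in[0,1]^k$ solve (1) with its $y$-th equation replaced by $w_y=0$ and by $w_y=1$, respectively. These systems are also contractions. By linearity and uniqueness,

$$w=(1-w_y)w^0+w_yw^1.$$

Neither $w^0$ nor $w^1$ depends on row $y$ of $\hat C$. Hoeffding's inequality and a union bound over the $2mk$ such vectors give $|((C-\hat C)w^j)_y|\le\tau$ for all of them, with probability at least $1-\delta$. The same bound then holds for their convex combination $w$. ∎

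## 4 Finite-Sample Algorithm and Guarantees

### 4.1 Algorithm

**Algorithm 1** (Fit, Audit, Repair).

*Input:* a disparity $\Delta$, parameters $\alpha\in[0,1]$ and $\varepsilon\in(0,1]$, and three independent samples $S_1,S_2,S_3$ of $n$ labeled examples each. Set $\tau=\varepsilon/20$ and $\beta=\alpha+6\tau$.

1. **Fit.** Among the members of $\operatorname{conv}\mathcal H$ with empirical disparity at most $\alpha+2\tau$ on $S_1$, find $\hat h$ whose empirical accuracy is within $\tau$ of the best.
2. **Audit.** Estimate the confusion matrices of $\hat h$ on $S_2$.
3. **Repair.** For $\Delta_{\rm EO}$, apply Proposition 3.1 to the estimated column disparities. For $\Delta_{\rm TPR}$, apply Proposition 3.2 to the estimated diagonals, with $S_3$ as the fresh sample.

If a sample misses a cell, return a constant classifier. For post-processing, Step 1 is a linear program of polynomial size under each of the three disparities, so the algorithm runs in polynomial time.

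### 4.2 Sample Complexity

The next lemma limits the total overfitting across predicted labels. Its hypothesis on the cell sizes does not involve $D$.

**Lemma 4.1** (Overfitting Budget). *Condition on the cells of $n$ i.i.d. examples, and suppose that every cell count $n_{ay}$ is at least $8\tau^{-2}\ln(4mk^2)$. With probability at least $1-\delta$, the following holds for every $h\in\operatorname{conv}\mathcal H$ and every choice of one cell $(a_z,y_z)$ for each label $z$:*

$$\sum_{z\in[k]}n_{a_zy_z}\Big(\big|\hat C_{a_z}(y_z,z)-C_{a_z}(y_z,z)\big|-\tau\Big)_+\le\frac4\tau\left(D+\ln\frac2\delta\right).$$

The repairs of Section 3 are charged to exactly this kind of sum.

**Theorem 4.2.** *Let $\delta\le1/2$ and $L=\ln(mk/\delta)$. Under Assumption 2.1, Algorithm 1 returns an $(\alpha,\varepsilon)$-solution with probability at least $1-\delta$, provided that*

$$n\ge\frac c{\varepsilon^2}\left(\frac{D+L}{\omega}+\frac L{p_{\min}}\right)\quad\text{for }\Delta_{\rm TPR},$$

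$$n\ge\frac c{\varepsilon^2}\left(\frac{\pi_{\max}}{p_{\min}}\cdot\frac{D+L}{\alpha+\varepsilon}+\frac L{p_{\min}}\right)\quad\text{for }\Delta_{\rm EO}.$$

*Here $c$ is a universal constant.*

When there are few classes, the standard bound is the better one. We record it for completeness.

**Proposition 4.3.** *For post-processing a $d$-valued score under any of the three disparities, Step 1 alone returns an $(\alpha,\varepsilon)$-solution with probability at least $1-\delta$ if $n\ge c(d+L)/(p_{\min}\varepsilon^2)$.*

*Proof of the upper bounds in Theorem 1.1.* Take $\delta=1/3$. If $K=k$, use Proposition 4.3 with $p_{\min}=1/(mk)$. Otherwise use Theorem 4.2 with $D=md\ln k$ and $1/\omega=\pi_{\max}/p_{\min}=m$. The term $mkL/\varepsilon^2$ is absorbed because $k\le d$. ∎

**Remark 4.4** (The empirical program alone overfits). Take two groups, $k,d\ge3$, and $n_0$ examples per cell. In group 1, let classes 1 and 2 both be uniform on the first $d-1$ levels. In group 2, give each of them its own level. Put all other classes on level $d$.

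Let $\hat t$ be the total variation distance between the empirical distributions of classes 1 and 2 in group 1. The best empirical TPR sum for these two classes in group 1 is $1+\hat t$. Group 2 can copy the corresponding confusion matrix exactly. Every exact maximizer of the empirical program therefore has TPR sum at least $1+\hat t$ on these classes in group 2, where empirical and true rates agree.

In group 1, the true sum is at most 1. Hence $\Delta_{\rm TPR}\ge\hat t/2$. Since $\hat t$ is typically of order $\min\{1,\sqrt{d/n_0}\}$, the program needs order $d/\varepsilon^2$ examples in each cell to reach disparity $\varepsilon$.

## 5 Lower Bounds

Throughout this section, the input is the score level itself. The learner may know the cell probabilities and may output any classifier. We say that a task *requires* $n$ examples if, with fewer, every learner has success probability below $2/3$ on some distribution with those cell probabilities.

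**Theorem 5.1.** *Let $m\ge2$, $p_{ay}=\pi_y/m$ and $\alpha+\varepsilon\le2^{-10}$. Consider post-processing a $d$-valued score.*

*(a) If $\pi_y=1/k$ for all $y$ and $d\ge k\ge64$, then an $(\alpha,\varepsilon)$-solution for $\Delta_{\rm TPR}$ requires $\Omega(md\min\{k,m\}/\varepsilon^2)$ examples.*

*(b) Let $r=4$ for $\Delta_{\rm EO}$, and let $r\ge4$ be any integer for $\Delta_{\rm TV}$. Let $J\ge1$ be an integer with $rJ\le d/8$. Suppose that $2rJ$ classes have probability at least $\pi$ each, that $2J$ other classes have probability at most $\pi'\le\pi$ each, and that $rJ\pi\ge64(\alpha+\varepsilon)$. Then an $(\alpha,\varepsilon)$-solution requires*

$$\Omega\left(\frac{md}{\pi'\varepsilon^2}\min\left\{1,\frac mJ\right\}\right)\text{ examples.}$$

In part (b), two *probe* classes differ in one group through a weak signal spread over many levels. In the other groups, they are slightly different mixtures of easily recognized *target* classes. Classifying the targets correctly separates the probes in those groups. Fairness then forces the learner to separate the probes in the first group too, which requires learning the weak signal. Failing to do so costs an $\Omega(\varepsilon/(\alpha+\varepsilon))$ fraction of the targets' accuracy.

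*Proof of the lower bounds in Theorem 1.1.* Part (a) covers TPR parity. For the other two criteria, apply part (b) with $\pi=\pi'=1/k$.

For $\Delta_{\rm EO}$, take $J=\lceil16(\alpha+\varepsilon)k\rceil$. Then $rJ\pi\ge64(\alpha+\varepsilon)$ and $rJ\le k/16+4\le k/8$, so there are enough classes and levels. Since $J\le2\max\{1,16(\alpha+\varepsilon)k\}$, the bound is $\Omega(md\min\{k,m/(\alpha+\varepsilon)\}/\varepsilon^2)$.

For $\Delta_{\rm TV}$, take $J=1$ and $r=\lfloor k/8\rfloor$. Then $r\pi\ge1/16\ge64(\alpha+\varepsilon)$, and the bound is $\Omega(mkd/\varepsilon^2)$. ∎

The same results separate the criteria when some classes are rare.

**Corollary 5.2.** *Let $p_{ay}=\pi_y/m$, $d\ge32$ and $\alpha+\varepsilon\le2^{-10}$. Suppose that eight classes have probability at least $16(\alpha+\varepsilon)$ each, and that the two rarest classes have a common probability below this value. Then post-processing for entrywise equalized odds requires $\Omega(d/(p_{\min}\varepsilon^2))$ examples, while $\tilde O((m^2d+1/p_{\min})/\varepsilon^2)$ examples suffice for TPR parity.*

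*Proof.* Apply Theorem 5.1(b) with $J=1$, $\pi=16(\alpha+\varepsilon)$ and $\pi'=mp_{\min}$. The upper bound is Theorem 4.2 with $\omega=1/m$. ∎

## 6 Conclusions and Limitations

For discrete scores and equally likely cells, we determined the label complexity of three multi-class fairness criteria up to a factor $\ln(mk)$, with no calibration assumption. For equal opportunity and entrywise equalized odds, a validation step removes the factor $k$ of uniform convergence once there are enough classes. What replaces it, $m$ or $m/(\alpha+\varepsilon)$, is unavoidable.

The characterization assumes $d\ge k\ge64$ and $\alpha+\varepsilon\le2^{-10}$. We have not optimized the constants or run experiments. For unequal cell probabilities, we give upper and lower bounds that need not match for every distribution. For a general hypothesis class, including a class of maps of a continuous score, Step 1 may be computationally hard. Finally, both repairs replace some predictions by random labels, which may be unacceptable in some applications.

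## A Omitted Proofs for Section 4

*Proof of Lemma 4.1.* A *pattern* $P$ consists of a set $B\subseteq[k]$ and, for each $z\in B$, a cell $(a_z,y_z)$ and a sign $s_z$. Define

$$N_P=\sum_{z\in B}n_{a_zy_z},\qquad F_P(h)=\sum_{z\in B}s_z\,n_{a_zy_z}\big(\hat C_{a_z}(y_z,z)-C_{a_z}(y_z,z)\big).$$

For example $i$, let $\phi_i(z)=s_z$ if $z\in B$ and the example lies in cell $(a_z,y_z)$. Let $\phi_i(z)=0$ otherwise. Then $|\phi_i|\le1$, and at most $N_P$ of these functions are nonzero. For $h\in\mathcal H$,

$$F_P(h)=\sum_i\Big(\phi_i(h(X_i,A_i))-\mathbb E\,\phi_i(h(X_i,A_i))\Big).$$

Given the cells, the inputs are independent. Draw an independent copy $X_i'$ from the cell of each example, and independent uniform signs $\xi_i$. For $\lambda>0$, Jensen's inequality and symmetry give

$$\mathbb E\sup_{h\in\mathcal H}e^{\lambda F_P(h)}\le\mathbb E\sup_{h\in\mathcal H}\exp\Big(\lambda\sum_i\xi_i\big[\phi_i(h(X_i,A_i))-\phi_i(h(X_i',A_i))\big]\Big)\le e^{D+2\lambda^2N_P}.$$

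The last step fixes the $2n$ inputs, bounds the supremum by a sum over at most $e^D$ labelings, and uses $\cosh(2\lambda)\le e^{2\lambda^2}$.

Take $\lambda=\tau/4$ and sum over patterns:

$$\begin{aligned}\mathbb E\sum_P\sup_{h\in\mathcal H}e^{\lambda(F_P(h)-\tau N_P)}&\le e^D\sum_Pe^{-\tau^2N_P/8}\\&=e^D\Big(1+2\sum_{a,y}e^{-\tau^2n_{ay}/8}\Big)^k\\&\le e^D\Big(1+\frac1{2k}\Big)^k\le2e^D.\end{aligned}$$

By Markov's inequality, with probability at least $1-\delta$,

$$F_P(h)-\tau N_P\le\frac4\tau\left(D+\ln\frac2\delta\right)$$

for all patterns $P$ and all $h\in\mathcal H$. The left side is affine in $h$, so the bound extends to $\operatorname{conv}\mathcal H$. Given $h$ and a choice of cells, let $B$ be the set of labels whose error exceeds $\tau$ in absolute value, and let $s_z$ be the sign of that error. This pattern gives the claim. ∎

*Proof of Theorem 4.2.* Fix $h^*\in\operatorname{conv}\mathcal H$ with $\Delta(h^*)\le\alpha$ and $\mathcal U(h^*)\ge\mathrm{OPT}_\alpha-\tau$. For a large enough constant $c$, the following events hold together with probability at least $1-\delta$.

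1. Each sample has at least $np_{ay}/2$ examples in every cell $(a,y)$. This follows from the Chernoff bound.
2. On $S_1$, empirical and true accuracy differ by at most $\tau$ throughout $\operatorname{conv}\mathcal H$. By the VC inequality [4, Theorem 4.3], this fails on $\mathcal H$ with probability at most $4e^{D-n\tau^2/8}$. It extends to mixtures by linearity.
3. Every confusion entry of $h^*$ is estimated within $\tau$ on $S_1$, and every confusion entry of $\hat h$ is estimated within $\tau$ on $S_2$. This follows from event 1 and Hoeffding's inequality, since $\hat h$ is independent of $S_2$.
4. The conclusion of Lemma 4.1 holds on $S_1$. Its right side is $\Lambda=O((D+L)/\tau)$.
5. In the TPR case, the conclusion of Proposition 3.2 holds.

By event 3, $h^*$ is feasible in Step 1. Event 2 then gives

$$\mathcal U(\hat h)\ge\mathrm{OPT}_\alpha-4\tau.\tag{2}$$

Below, $C_a$ is a confusion matrix of $\hat h$, and $\hat C_a$ is its estimate on $S_1$.

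**Equalized odds.** Put

$$v_z=\max_{a,y}\big(|\hat C_a(y,z)-C_a(y,z)|-\tau\big)_+.$$

The disparity of column $z$ on $S_1$ is at most $\alpha+2\tau$. Its true disparity is therefore at most $\alpha+4\tau+2v_z$. Its disparity $\hat\gamma_z$ on $S_2$ is within $2\tau$ of the true one, so $\hat\gamma_z\le\beta+2v_z$.

Choose for each $z$ a cell attaining $v_z$. Events 1 and 4 show that the quantity $E$ of Proposition 3.1 satisfies

$$E\le2\sum_zv_z\le\frac{4\Lambda}{np_{\min}}\le\frac{2\tau\beta}{\pi_{\max}}.$$

The last inequality uses the assumed sample size and $\beta\ge0.3(\alpha+\varepsilon)$. Since $k\pi_{\max}\ge1$ and $\beta\le1.3$, Proposition 3.1 and (2) give

$$\Delta_{\rm EO}(h')\le\beta+2\tau+\tfrac83\tau\beta\le\alpha+12\tau,\qquad\mathcal U(h')\ge\mathrm{OPT}_\alpha-6\tau.$$

**TPR parity.** Put

$$v_y=\max_a\big(|\hat C_a(y,y)-C_a(y,y)|-\tau\big)_+.$$

The same triangle inequalities give $E_y\le2v_y$ in Proposition 3.2. Every cell of class $y$ has at least $n\omega\pi_y/2$ examples in $S_1$. Choosing for each label $y$ a cell $(a,y)$ attaining $v_y$, event 4 yields

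$$\sum_y\pi_yE_y\le\frac{4\Lambda}{n\omega}\le2\tau.$$

Proposition 3.2 and (2) give $\Delta_{\rm TPR}(h')\le\alpha+10\tau$ and $\mathcal U(h')\ge\mathrm{OPT}_\alpha-9\tau$.

In both cases, $\tau=\varepsilon/20$ finishes the proof. ∎

*Proof of Proposition 4.3.* Events 1 and 2 above hold with probability at least $1-\delta/2$, because $D=md\ln k\le d/p_{\min}$.

Apply Hoeffding's inequality to the $2^d$ sets of levels in each cell. With further failure probability at most $\delta/2$, every cell's empirical score distribution is within total variation distance $\tau$ of its true distribution. A stochastic map cannot increase this distance. So each of the three disparities is estimated within $2\tau$, simultaneously for all post-processings. Thus $h^*$ is feasible, (2) holds, and $\Delta(\hat h)\le\alpha+4\tau$. ∎

## B Omitted Proofs for Section 5

Both parts of Theorem 5.1 use $J$ gadgets with disjoint sets of classes and, within each group, disjoint sets of levels. Set $\eta=64\varepsilon\le1/16$.

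Each gadget has two probe classes $y^+,y^-$ and one *host* group. Assign hosts so that no group hosts more than $\lceil J/m\rceil$ gadgets. In its host group, a gadget has $2b$ *hidden levels* $(i,s)\in[b]\times\{\pm1\}$ and an unknown sign vector $\sigma\in\{\pm1\}^b$. There,

$$\mathbb P\big(X=(i,s)\mid Y=y^\pm\big)=\frac{1\pm\eta s\sigma_i}{2b}.$$

All classes outside the gadgets share one further level in every group. The benchmark classifiers below predict the most probable such class on that level. No classifier has higher accuracy on those classes, so we may ignore them when bounding a learner's loss from below.

Both constructions have $J\le d/8$ and use at most $d/4+1\le d/2$ non-hidden levels per group. We can therefore take

$$b=\left\lfloor\frac d{4\lceil J/m\rceil}\right\rfloor\ge\frac d{16}\min\left\{1,\frac mJ\right\}.\tag{3}$$

Each gadget also has two disjoint label sets $Z^+,Z^-$, specified below. For a post-processing $G$, define

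$$\phi_a(x)=G_a(x,Z^+)+G_a(x,Z^-),\qquad\psi_a(x)=G_a(x,Z^+)-G_a(x,Z^-).$$

Then $|\psi_a|\le\phi_a\le1$. Denote the gadget's host by $a_0$, and put

$$M=\frac1{2b}\sum_{i,s}\phi_{a_0}(i,s),\qquad W=\frac1{2b}\sum_{i,s}s\sigma_i\,\psi_{a_0}(i,s).$$

Direct calculation gives

$$\begin{aligned}C_{a_0}(y^+,Z^+)+C_{a_0}(y^-,Z^-)&=M+\eta W,\\C_{a_0}(y^+,Z^-)+C_{a_0}(y^-,Z^+)&=M-\eta W.\end{aligned}\tag{4}$$

Let $\overline W\in[-1,1]$ be the average of $W$ over the gadgets.

**Lemma B.1.** *Draw all hidden signs independently and uniformly. If each probe cell has probability at most $p$ and $n\le b/(256p\eta^2)$, then every learner satisfies $\mathbb P(\overline W\ge3/4)<2/3$.*

*Proof.* Flipping one sign changes the law of an example only on two levels of two cells. The Kullback–Leibler divergence between the two laws is at most

$$\frac{2p\eta}b\ln\frac{1+\eta}{1-\eta}\le\frac{8p\eta^2}b.$$

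By Pinsker's inequality, the two laws of the sample are within total variation distance $2\eta\sqrt{np/b}\le1/8$.

Write $W=\frac1b\sum_i\sigma_i\zeta_i$, where $\zeta_i=(\psi_{a_0}(i,+1)-\psi_{a_0}(i,-1))/2$. Each $\zeta_i$ lies in $[-1,1]$ and is a function of the learner's output. Conditioning on all other signs therefore gives $\mathbb E[\sigma_i\zeta_i]\le1/8$. Hence $\mathbb E\overline W\le1/8$. Markov's inequality applied to $1+\overline W$ gives $\mathbb P(\overline W\ge3/4)\le9/14$. ∎

It remains to show, for every choice of signs, that each $(\alpha,\varepsilon)$-solution has $\overline W\ge3/4$. Lemma B.1 and (3) then give the lower bound

$$\Omega\left(\frac d{p\varepsilon^2}\min\left\{1,\frac mJ\right\}\right).\tag{5}$$

*Proof of Theorem 5.1(a).* Take $J=\lfloor k/8\rfloor\ge k/9$. A gadget consists of its two probe classes, and $Z^\pm=\{y^\pm\}$. In each non-host group, each probe class has its own level.

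On hidden level $(i,s)$, the benchmark predicts the probe with sign $s\sigma_i$. Both probes then have TPR $(1+\eta)/2$ in the host. In the other groups, the benchmark randomly swaps the two labels so that both TPRs equal $(1+\eta)/2+\alpha$. Its disparity is $\alpha$.

Consider a classifier with $\Delta_{\rm TPR}\le\alpha+\varepsilon$. By (4), its two probe TPRs sum to at most $1+\eta W$ in the host. They therefore sum to at most $1+\eta W+2\alpha+2\varepsilon$ in every other group. Its accuracy falls short of the benchmark's by at least

$$\frac Jk\big(\eta(1-\overline W)-2\varepsilon\big).$$

If $\overline W<3/4$, this exceeds $14\varepsilon/9$, so the classifier is not a solution. Now (5) with $p=1/(mk)$ proves the claim. ∎

*Proof of Theorem 5.1(b).* **Construction.** Each gadget has, besides its probes, two sets $Z^+,Z^-$ of $r$ target classes each. Choose the targets among the classes of probability at least $\pi$, and the probes among the other classes of probability at most $\pi'$. Each target $z$ is concentrated on its own level $x_z$ in every group.

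Let $\nu=4$ for $\Delta_{\rm EO}$ and $\nu=1$ for $\Delta_{\rm TV}$. Set

$$\theta=\eta+2\nu\alpha\le64(\alpha+\varepsilon)\le\frac1{16}.$$

In a non-host group, the probe $y^\pm$ puts mass $(1\pm\theta)/(2r)$ on each $x_z$ with $z\in Z^+$, and mass $(1\mp\theta)/(2r)$ on each $x_z$ with $z\in Z^-$.

**Benchmark.** Predict $z$ on $x_z$. On hidden level $(i,s)$, predict a uniform member of the target set with sign $s\sigma_i$. Every target has TPR 1, and every probe has TPR 0.

Only the probe rows differ across groups. Their entrywise disparity is $(\theta-\eta)/(2r)=\nu\alpha/r$, and their total variation disparity is $(\theta-\eta)/2=\nu\alpha$. So the benchmark has disparity $\alpha$ under the criterion in question.

**Consequences of fairness.** Fix a classifier with disparity at most $\alpha+\varepsilon$, and fix a gadget. For a non-host group $a$, define

$$M_a=\frac1{2r}\sum_{z\in Z^+\cup Z^-}\phi_a(x_z),\qquad W_a=\frac1{2r}\Big(\sum_{z\in Z^+}\psi_a(x_z)-\sum_{z\in Z^-}\psi_a(x_z)\Big).$$

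Then $W_a\le M_a\le1$, and (4) holds in group $a$ with $(M_a,W_a,\theta)$ in place of $(M,W,\eta)$.

Under either criterion, each probability $C_a(y,Z^\pm)$ differs across groups by at most $\nu(\alpha+\varepsilon)$. Comparing the two versions of (4), and using $2\nu\alpha=\theta-\eta$ and $2\nu\varepsilon\le\eta/8$, we obtain

$$|M_a-M|+\theta W_a-\eta W\le\theta-\eta+\frac\eta8.\tag{6}$$

Let $w=\min_{a\ne a_0}(1-W_a)\ge0$, and apply (6) to a minimizing group. Dropping the absolute value gives the first inequality below. Keeping it, and using $1-M_a\le w$, $\theta\le1$ and $W\le1$, gives the second:

$$w\ge\frac\eta\theta\left(\frac78-W\right),\qquad1-M\le2w+\frac\eta8.\tag{7}$$

**Accuracy.** In a non-host group $a$, the target TPRs sum to at most $r(M_a+W_a)$, compared with $2r$ for the benchmark. The probe TPRs sum to at most $(1+\theta)(1-M_a)$, since probe labels lie outside $Z^+\cup Z^-$. The target deficit minus the probe gain is therefore at least

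$$r(1-W_a)+(r-2)(1-M_a)\ge rw.$$

In the host, the target deficit is nonnegative. By (7), the probe TPRs there sum to at most

$$(1+\eta)(1-M)\le2w+\frac{9\eta}8.$$

Target cells have probability at least $\pi/m$, and probe cells have probability at most $\pi/m$. The accuracy lost on this gadget, relative to the benchmark, is thus at least

$$\frac\pi m\left(\big((m-1)r-2\big)w-\frac{9\eta}8\right)\ge\pi\left(\frac{rw}4-\eta\right),$$

where we used $m\ge2$ and $r\ge4$.

Suppose that $\overline W<3/4$. By (7), the average of $w$ over the gadgets exceeds $\eta/(8\theta)$. Since $r/(32\theta)\ge2$, the total loss exceeds

$$J\pi\eta\left(\frac r{32\theta}-1\right)\ge\frac{rJ\pi\eta}{64\theta}=\frac{rJ\pi}\theta\,\varepsilon\ge\varepsilon.$$

So every $(\alpha,\varepsilon)$-solution has $\overline W\ge3/4$. Now (5) with $p=\pi'/m$ proves the claim. ∎
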